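\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal{C}_1}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Gain Thresholds for Safe Sliding Mode Control in Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much gain a perturbed double integrator needs to reach the manifold $\dot x=v(x)$ and slide on it without leaving a safe set of positions. The safe set is any open set, $v$ is any bounded Lipschitz field that leaves it invariant, and the perturbation bounds are known. Let $\kappa$ be the gain left after compensating the perturbations, and consider all initial states with clearance at least $c$ and speed at most $s$. We prove that every Filippov feedback, static or dynamic with continuous initialization, needs $\kappa>s^2/(2c)$, however small the obstacles are. An explicit static unit-vector control attains this threshold once $s^2/(2c)$ exceeds a constant determined by $v$. In all cases its threshold is within a factor $\sqrt2$ of the best one for a safe sliding manifold. A time-varying control, which first brakes, attains the threshold $s^2/(2c)$ whenever $\kappa$ exceeds the largest acceleration on the manifold. For smooth fields that satisfy the analogous condition, we also obtain the exact threshold for triple integrators and, if the unsafe set is convex, for longer chains.
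\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, safety control, input saturation, integrator chains
\end{IEEEkeywords}

\section{INTRODUCTION}

Sliding Mode Control rejects matched perturbations exactly, and Control Barrier Functions (CBFs) \cite{Ames} give a systematic way of keeping a state out of an unsafe set. The two have been combined through safe sliding manifolds \cite{GCF} and through safety corrections added to a sliding mode loop \cite{Batmani,Sawarkar}. For a double integrator with position constraints, Gomez and Cruz-Ancona \cite{GC} take a field $v$ that is safe for the simple integrator and enforce $\sigma:=\dot x-v(x)=0$, in the spirit of \cite{Guldner,Molnar}. By their Theorem 1 and Proposition 1, a unit-vector control reaches this manifold safely if the gain left after compensating the perturbations is
\begin{equation}\label{ec:old}
\|\dot v\|+\frac{\alpha}{2}\|\sigma_0\|+\eta\,\frac{\|\sigma_0\|^2+\beta}{2h_0}.
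\end{equation}
Here $\sigma_0$ and $h_0$ are the initial values of $\sigma$ and of the CBF, $\alpha$ and $\eta$ are the decay rate and a gradient bound of the CBF, and $\beta>0$.

This result has two limitations: (i) it uses a twice differentiable CBF and a smoothed field $v$, which excludes safe sets with corners; and (ii) the gain \eqref{ec:old} is only sufficient, so it does not tell whether a given actuator is strong enough. Input saturation and higher-order designs are left as future work in \cite{GC}.

To our knowledge, (ii) has not been settled elsewhere. In \cite{Sawarkar}, actuator limits enter as constraints of a quadratic program, some of them soft. The model-free design of \cite{Lanza} keeps the output in a tube with a bounded input, but the bound is not prescribed. Barriers based on the braking distance give sufficient conditions under input constraints \cite{Breeden}, and the necessity of braking is classical in one dimension; see, e.g., \cite{Kim}. In higher dimensions a single trajectory can instead go around a small obstacle. It is known that continuity hinders the choice of a side \cite{Lamport,Sanfelice}, and there are Brockett-type obstructions to safety \cite{KK,deSa}. We are not aware of an exact gain threshold derived from such arguments.

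We consider the system of \cite{GC},
\begin{equation}\label{ec:sys}
\ddot x=G(\bx)\big((I+\Delta_b(t,\bx))u+\delta(t,\bx)\big),\quad t\ge0,
\end{equation}
with $x,u\in\R^n$ and $\bx=(x,\dot x)$. The matrix $G$ is known, continuous and nonsingular. The perturbations $\Delta_b$ and $\delta$ are measurable in $t$ and continuous in $\bx$. They are called admissible if they obey the bounds $d$ and $\mu$ of Assumptions \ref{as:delta} and \ref{as:mu} below.

The safe set $\cC\subsetneq\R^n$ is open, and
\[
h(x):=\dist(x,\R^n\setminus\cC)
\]
is the clearance. For given $c,s>0$, the manifold and the set of initial states, assumed nonempty, are
\begin{align*}
\cS&:=\{\bx: x\in\cC,\ \dot x=v(x)\},\\
\cB&:=\{\bx: h(x)\ge c,\ \|\dot x\|\le s\}.
\end{align*}
We write
\[
a:=\frac{s^2}{2c},\qquad A:=\sup\|\ddot y\|_\infty,
\]
where the supremum is over the solutions $y:\R_{\ge0}\to\cC$ of $\dot y=v(y)$.

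\begin{defi}\label{def:reg}
A \emph{regular controller} with \emph{net gain} $\kappa>0$ has the form
\begin{equation}\label{ec:k}
\begin{gathered}
u=k(t,\bx)G^{-1}(\bx)\bar u,\qquad k(t,\bx)=\frac{\kappa+d(t,\bx)}{1+\mu},\\
(\bar u,\dot\xi)\in F(t,\bx,\xi),\qquad \xi(0)=\xi_0(\bx_0).
\end{gathered}
\end{equation}
The state $\xi$ is finite-dimensional and $\xi_0$ is continuous. The map $F$ is defined for $t\ge0$ and $(\bx,\xi)$ in an open set. It is upper semicontinuous, and its values are nonempty compact convex sets on which $\|\bar u\|\le1$. The controller is \emph{static} if there is no $\xi$ and $F$ depends only on $\bx$.
\end{defi}

This class contains the Filippov regularizations \cite{Filippov} of locally bounded static and dynamic feedbacks with $\|Gu\|\le k$. Parameters tuned continuously from $\bx_0$ are allowed. If $G=I$ and $d$ is constant, the bound is the saturation constraint $\|u\|\le k$.

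\begin{defi}\label{def:safe}
Let \eqref{ec:sys} be in closed loop with a regular controller.
\begin{enumerate}
\item The controller is \emph{safe on} a set of initial states if, for all admissible perturbations, every maximal solution from that set is defined on $\R_{\ge0}$ and satisfies $x(t)\in\cC$ for all $t\ge0$.
\item $\cS$ is a \emph{safe sliding manifold} with reaching set $\cD$ if $\cD\supset\cS$ is open, the controller is safe on $\cD$, and all solutions from $\bx_0\in\cD$ lie on $\cS$ for $t\ge T(\bx_0)$, where $T$ is continuous and vanishes on $\cS$.
\end{enumerate}
\end{defi}

The second item combines the notion of \cite{GCF,GC} with a safe reaching phase.

Section \ref{sec:main} contains the results. Every regular controller that is safe on $\cB$ has $\kappa>a$ (Theorem \ref{th:lower}). A static control makes $\cS$ a safe sliding manifold, reached from $\cB$, when $\kappa>\max\{a,A_*\}$, with $A_*\le\sqrt{a^2+A^2}$ given in \eqref{ec:Astar} (Theorem \ref{th:static}). It is therefore optimal when $a\ge A_*$. A time-varying control achieves safe reaching whenever $\kappa>\max\{a,A\}$ (Theorem \ref{th:clock}). For smooth fields, Theorem \ref{th:chain} gives the corresponding threshold for triple integrators, and for longer chains with a convex unsafe set. Examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:con} lists what remains open.

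Norms are Euclidean and $\sat$ is the projection of $\R$ onto $[0,1]$. Our hypotheses are as follows.

\begin{assum}\label{as:delta}
$\|G(\bx)\delta(t,\bx)\|\le d(t,\bx)$ for a known continuous function $d\ge0$.
\end{assum}

\begin{assum}\label{as:mu}
$\Delta_b$ is bounded and, for a known $\mu>-1$, $z^TG\Delta_bG^{-1}z\ge\mu\|z\|^2$ for all $z\in\R^n$ and all $(t,\bx)$.
\end{assum}

\begin{assum}\label{as:v}
$v:\R^n\to\R^n$ is $L$-Lipschitz, $\|v\|\le\bar v$ on $\cC$, and $\cC$ is forward invariant for $\dot y=v(y)$.
\end{assum}

Our $d$ plays the role of $\|G\|d$ in \cite{GC}.

\section{Safety control design in position with bounded gain}\label{sec:main}

Assumption \ref{as:v} asks for neither a CBF nor a smooth boundary. A closed invariant set is covered through its interior, which is also invariant. A Lipschitz field given only on $\cC$ can be extended to $\R^n$. In particular, on a bounded safe set a Lipschitz solution of the CBF quadratic program can be used without smoothing.

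Let $\varphi_\tau$ be the flow of $v$. We fix $\alpha\in[0,L]$ such that
\begin{equation}\label{ec:alpha}
h(\varphi_\tau(x))\ge e^{-\alpha\tau}h(x),\qquad x\in\cC,\ \tau\ge0.
\end{equation}
The choice $\alpha=L$ is always valid, by a standard argument. If $z\notin\cC$, then $\varphi_{-\tau}(z)\notin\cC$, and Gronwall's inequality gives $h(x)\le\|x-\varphi_{-\tau}(z)\|\le e^{L\tau}\|\varphi_\tau(x)-z\|$. We set
\begin{equation}\label{ec:Astar}
A_*:=\sqrt{A^2+\big(\min\{a,\alpha\bar v/2\}\big)^2}.
\end{equation}

The designs use the family of sliding variables
\[
\sigma_\lambda:=\dot x-\lambda v(x),\qquad \lambda\in[0,1].
\]
On $\sigma_\lambda=0$ the position follows a path of $v$ at reduced speed, so this family connects rest to $\cS$ through safe motions. Scaling the speed along a path to meet actuator limits is a classical idea \cite{Hollerbach,Guldner}. Let
\[
\ell(x):=\min\{1,h(x)/c\}.
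\]

\begin{lem}\label{lem:rates}
Let Assumption \ref{as:v} hold, let $x(t)$ be a $C^1$ curve in $\cC$, and put $\omega=-\frac{d}{dt}\ln\ell(x(t))$ and $\dot v=\frac{d}{dt}v(x(t))$. For almost every $t$ and every $\lambda\in[0,1]$,
\begin{equation}\label{ec:rates}
\omega\le\lambda\alpha+\frac{\|\sigma_\lambda\|}{c\,\ell},\qquad
\|\dot v\|\le A+L\|\sigma_\lambda\|.
\end{equation}
\end{lem}

\textit{Proof.}
Both $\ell(x(t))$ and $v(x(t))$ are locally Lipschitz. Fix a time $t$ at which they are differentiable. As $\tau\downarrow0$,
\[
x(t+\tau)=\varphi_{\lambda\tau}(x(t))+\tau\sigma_\lambda+o(\tau).
\]
By \eqref{ec:alpha}, $\ell(\varphi_{\lambda\tau}(x))\ge e^{-\alpha\lambda\tau}\ell(x)$. By the definition of $A$, $\|v(\varphi_{\lambda\tau}(x))-v(x)\|\le A\tau$. Since $\ell$ and $v$ have Lipschitz constants $1/c$ and $L$, the difference quotients give \eqref{ec:rates}. \IEEEQEDclosed

All our controls are of unit-vector type,
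\begin{equation}\label{ec:u}
u=-k(t,\bx)G^{-1}(\bx)\frac{\zeta}{\|\zeta\|},
\end{equation}
with $k$ from \eqref{ec:k}. Where $\zeta=0$, the unit vector is replaced by the closed unit ball. Assumptions \ref{as:delta} and \ref{as:mu} give
\begin{equation}\label{ec:net}
\zeta^T\ddot x\le-\big((1+\mu)k-d\big)\|\zeta\|=-\kappa\|\zeta\|.
\end{equation}
The choice in \cite{GC} is $\zeta=\sigma$. We construct a different static $\zeta$ in Subsection \ref{sec:static} and prove the converse in Subsection \ref{sec:lower}. Subsections \ref{sec:clock} and \ref{sec:chain} use time-varying choices.

\subsection{Static safe sliding mode control}\label{sec:static}

Let $\ep\in(0,1]$. On $\cC\times\R^n$ define
\[
p=\min_{\lambda\in[0,1]}\sqrt{\frac{\|\sigma_\lambda\|^2}{\ep^2\ell^2}+(1-\lambda)^2},\qquad
q=\frac{\|\dot x\|}{s\sqrt\ell}.
\]
The function $p$ vanishes exactly on $\cS$, and a bound on $p$ forces $\dot x$ to be close to the segment from $0$ to $v(x)$. The function $q$ compares the speed with the clearance. In this subsection $\lambda$ is the unique minimizer in $p$, and $\theta$ is a weight:
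\[
\lambda=\sat\frac{\ep^2\ell^2+v^T\dot x}{\ep^2\ell^2+\|v\|^2},\qquad
\theta=\sat\frac{p-q-1}{\ep}.
\]
We take $\zeta=0$ on $\cS$ and $\zeta=\zeta_1+\zeta_2$ elsewhere, where
\begin{equation}\label{ec:zeta}
\zeta_1=(1-\theta)\frac{\sigma_\lambda}{\ep^2\ell^2p},\qquad
\zeta_2=\theta\,\frac{\dot x}{s\sqrt\ell\,\|\dot x\|},
\end{equation}
and $\zeta_2=0$ if $\theta=0$. The control brakes when $\theta=1$ and tracks $\lambda v$ when $\theta=0$. The Lyapunov function is
\[
V=p-\int_0^{p-q-1}\sat(z/\ep)\,dz.
\]
It is a smoothed minimum of $p$ and $q+1$, a device also used to compose CBFs \cite{MolnarAmes}. Finally, let
\begin{gather*}
\alpha_\ep=\alpha+4\ep/c,\qquad A_\ep=A+4\ep(L+\alpha_\ep),\\
a_\ep=(1+\ep)^2a,\qquad b_\ep=\min\{a_\ep,\alpha_\ep(\bar v+4\ep)/2\},\\
\nu=\kappa-\max\Big\{a_\ep,\sqrt{A_\ep^2+b_\ep^2}\Big\},
\end{gather*}
and $M=\sqrt{s^2+(\bar v+\ep)^2}$. Note that $\nu\to\kappa-\max\{a,A_*\}$ as $\ep\to0$.

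\begin{theo}\label{th:static}
Let Assumptions \ref{as:delta}--\ref{as:v} hold, let
\[
\kappa>\max\{a,A_*\},
\]
and choose $\ep\in(0,1]$ with $\nu>0$. Then \eqref{ec:u}, \eqref{ec:zeta} is a static regular controller, continuous outside $\cS$. It makes $\cS$ a safe sliding manifold with $T(\bx_0)=MV(\bx_0)/\nu$ and reaching set
\[
\cD=\{\bx\in\cC\times\R^n:V(\bx)<2+\ep\}.
\]
This set contains $\cB$ and, more generally, all states with $x\in\cC$ and $\|\dot x\|^2\le2a\min\{h(x),c\}$. Every solution from $\cD$ satisfies
\begin{equation}\label{ec:margin}
\ell(x(t))\ge\ell(x_0)\exp\big(-\alpha_\ep t-4aV(\bx_0)/\nu\big).
\end{equation}
\end{theo}

\textit{Proof.}
We establish the properties of $\zeta$, then the decrease of $V$, and then safety. The symbol $\nabla$ denotes the gradient with respect to $\dot x$.

1. \emph{Properties of $\zeta$.} Since the minimizer is unique, Danskin's theorem shows that $p^2$ is a $C^1$ function of $(\dot x,v,\ell)$ whose derivatives are computed with $\lambda$ frozen. Hence, outside $\cS$, $\zeta_1=(1-\theta)\nabla p$ and $\zeta_2=\theta\nabla q$.

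The function $p$ is convex in $\dot x$, being the partial minimum of a jointly convex function of $(\dot x,\lambda)$. It equals $0$ at $\dot x=v$ and is at most $1$ at $\dot x=0$. Therefore, outside $\cS$,
\begin{equation}\label{ec:convex}
\nabla p^T\sigma\ge p,\qquad \nabla p^T\dot x\ge p-1.
\end{equation}
If $\theta>0$, then $p>1$, so $\dot x\ne0$ and $\nabla p^T\nabla q>0$. Thus $\zeta_1^T\zeta_2\ge0$ in all cases, and
\begin{equation}\label{ec:pyth}
\|\zeta\|^2\ge\|\zeta_1\|^2+\|\zeta_2\|^2.
\end{equation}
From $\sigma=\sigma_\lambda-(1-\lambda)v$ we get $\|\sigma\|\le(\ep+\bar v)p$, so \eqref{ec:convex} yields $\|\nabla p\|\ge1/(\bar v+\ep)$. Also $\|\nabla q\|\ge1/s$. Consequently, outside $\cS$,
\begin{equation}\label{ec:zlow}
1\le(\bar v+\ep)\|\zeta_1\|+s\|\zeta_2\|\le M\|\zeta\|.
\end{equation}
The weight $\theta$ is continuous and vanishes at $\dot x=0$, so $\zeta$ is continuous outside $\cS$. By \eqref{ec:zlow}, so is $\zeta/\|\zeta\|$. The controller is therefore regular. Solutions exist and can be continued while they remain in a compact subset of $\cC\times\R^n$ \cite[\S7]{Filippov}.

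2. \emph{Decrease of $V$.} The function $V$ is locally Lipschitz and
\begin{equation}\label{ec:Vmin}
\min\{p,q+1\}\le V\le\min\{p,q+1+\ep/2\}.
\end{equation}
Thus $V$ vanishes exactly on $\cS$. Moreover, $\cD$ contains the set $\{q\le1\}$, which is the set $\|\dot x\|^2\le2a\min\{h,c\}$.

Consider a solution in $\cD$. The following holds at almost every time at which it is outside $\cS$. We have $\dot V=(1-\theta)\dot p+\theta\dot q$, where
\begin{align*}
\dot p&=\frac{\sigma_\lambda^T(\ddot x-\lambda\dot v)+\omega\|\sigma_\lambda\|^2}{\ep^2\ell^2p},\\
\dot q&=\nabla q^T\ddot x+\tfrac12\omega\|\dot x\|\,\|\nabla q\|\qquad(\dot x\ne0).
\end{align*}
Together with \eqref{ec:net}, this gives
\begin{equation}\label{ec:Vdot0}
\begin{split}
\dot V\le{}&-\kappa\|\zeta\|+\big(\|\dot v\|+\omega\|\sigma_\lambda\|\big)\|\zeta_1\|\\
&+\tfrac12\omega\|\dot x\|\,\|\zeta_2\|.
\end{split}
\end{equation}

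If $\theta>0$, then $p>q+1$, and \eqref{ec:Vmin} gives $q<1+\ep$. Lemma \ref{lem:rates}, applied with the parameter value $0$, gives $\omega\le\|\dot x\|/(c\ell)$. Hence
\begin{equation}\label{ec:caseq}
\tfrac12\omega\|\dot x\|\le aq^2\le a_\ep,\qquad
\omega\le2aq\|\nabla q\|.
\end{equation}

If $\theta<1$, then $p<q+1+\ep$, and \eqref{ec:Vmin} gives $p\le V+\ep\le4$. Hence $\|\sigma_\lambda\|\le4\ep\ell$ and $\|\dot x\|\le\bar v+4\ep$. Lemma \ref{lem:rates} now gives
\begin{equation}\label{ec:casep}
\omega\le\alpha_\ep,\qquad \|\dot v\|+\omega\|\sigma_\lambda\|\le A_\ep.
\end{equation}

We can now bound the sum of the last two terms in \eqref{ec:Vdot0}. It is at most $a_\ep\|\zeta\|$ if $\theta=1$, and at most $A_\ep\|\zeta\|$ if $\theta=0$. If $0<\theta<1$, both sets of estimates apply, so $\frac12\omega\|\dot x\|\le b_\ep$. By \eqref{ec:pyth} and the Cauchy--Schwarz inequality, the sum is then at most
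\[
A_\ep\|\zeta_1\|+b_\ep\|\zeta_2\|\le\sqrt{A_\ep^2+b_\ep^2}\,\|\zeta\|.
\]
In every case, using \eqref{ec:zlow},
\begin{equation}\label{ec:Vdot}
\dot V\le-\nu\|\zeta\|\le-\nu/M.
\end{equation}
At almost every time at which the solution is on $\cS$ we have $\dot V=0$. Thus $V$ is nonincreasing.

3. \emph{Safety.} If $\theta<1$, which includes the points of $\cS$, then $\omega\le\alpha_\ep$. If $\theta=1$, then \eqref{ec:caseq} and \eqref{ec:Vdot} give $\omega\le4a\|\zeta\|\le-4a\dot V/\nu$. Hence $\omega\le\alpha_\ep-4a\dot V/\nu$ almost everywhere, and integration gives \eqref{ec:margin}.

By Step 2, $\|\dot x\|\le\max\{2s,\bar v+4\ep\}$ in $\cD$. On bounded time intervals the solution therefore stays in a compact subset of $\cD$, so it exists for all $t\ge0$. Finally, \eqref{ec:Vdot} gives $V=0$ for $t\ge MV(\bx_0)/\nu$. \IEEEQEDclosed

Every state with $x_0\in\cC$ belongs to $\cB$ for suitable $c$ and $s$. Under Assumption \ref{as:v}, Theorem \ref{th:static} thus gives the safe reaching and sliding obtained in \cite{GC}, now for nonsmooth data. The gain involves neither $\sigma_0$ nor the values of $\dot v$ away from $\cS$. For a particular initial state near $\cS$, \eqref{ec:old} can still be smaller. The optimality proved next concerns one net gain that serves all of $\cB$.

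\subsection{A lower bound for every safe set}\label{sec:lower}

We use the following known properties of differential inclusions \cite[\S\S7--8]{Filippov}, \cite[Chs.~1--2]{AC}.

\begin{lem}\label{lem:incl}
Let $\mathcal O\subset\R^N$ be open, and let $\mathcal F$ be upper semicontinuous on $\R_{\ge0}\times\mathcal O$ with nonempty compact convex values. Let $K\subset\mathcal O$ be compact, and suppose that all maximal solutions of $\dot z\in\mathcal F(t,z)$, $z(0)\in K$, are defined on $[0,t_*]$. Let $\Sigma$ be the set of their restrictions to $[0,t_*]$, with the uniform norm.
\begin{enumerate}
\item $\Sigma$ is compact, and it is connected if $K$ is.
\item For every $\ep>0$ there is a continuous map that assigns to each $z_0\in K$ a curve that starts at $z_0$ and lies within $\ep$ of an element of $\Sigma$.
\end{enumerate}
\end{lem}

The curves in the second item are the trajectories of a locally Lipschitz approximate selection of $\mathcal F$. They are close to $\Sigma$ by the upper semicontinuous dependence of solutions on the right-hand side.

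\begin{theo}\label{th:lower}
Let the admissible perturbations be all those satisfying Assumptions \ref{as:delta} and \ref{as:mu}, and consider a regular controller with net gain $\kappa$.
\begin{enumerate}
\item If $x_0\in\cC$ and the controller is safe on $\{x_0\}\times\{\dot x:\|\dot x\|\le s\}$, then
\[
\kappa>\frac{s^2}{2h(x_0)}.
\]
In particular, safety on $\cB$ requires $\kappa>a$.
\item If Assumption \ref{as:v} holds and $\cS$ is a safe sliding manifold, then $\kappa\ge A$.
\end{enumerate}
\end{theo}

\textit{Proof.}
Consider the reduced system
\begin{equation}\label{ec:red}
\ddot x=\kappa\bar u,\qquad(\bar u,\dot\xi)\in F(t,\bx,\xi).
\end{equation}
Take a solution of it on $[0,t_1)$, with input $\bar u(t)$ extended by zero after $t_1$. The perturbations
\[
\Delta_b=\mu I,\qquad \delta(t,\bx)=-d(t,\bx)G^{-1}(\bx)\bar u(t)
\]
are admissible. Since $(1+\mu)k-d=\kappa$, the same curve solves the closed loop of \eqref{ec:sys} with these perturbations. If it starts in a set on which the controller is safe, it is therefore safe. If moreover $t_1<\infty$, it has a limit at $t_1$ in the domain of $F$ and can be continued. Hence all maximal solutions of \eqref{ec:red} from such a set are defined on $\R_{\ge0}$ and are safe.

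1. Write $h_0=h(x_0)$ and suppose that $\kappa\le s^2/(2h_0)$. Let $t_*=2h_0/s$ and $R=st_*$. For $w$ in the closed unit ball $\mathbb B$, start \eqref{ec:red} at $\bx_0=(x_0,sw)$ and $\xi_0(\bx_0)$. These initial states form a compact set $K$ and depend continuously on $w$. Taylor's formula gives, for every solution,
\begin{equation}\label{ec:taylor}
\|x(t_*)-x_0-Rw\|\le R-h_0,
\end{equation}
because $\kappa t_*^2/2\le h_0=R-h_0$. By Lemma \ref{lem:incl}, the set $\mathcal E\subset\cC$ of all final positions $x(t_*)$ is compact.

Fix $\ep\in(0,h_0)$, and let $\Psi(w)$ be the final position of the approximating curve in Lemma \ref{lem:incl}. This curve is close to a true solution on all of $[0,t_*]$. In particular, the parameter of that solution is close to $w$. With a sufficiently fine approximation, $\Psi:\mathbb B\to\R^n$ is thus a continuous map with
\[
\dist(\Psi(w),\mathcal E)\le\ep,\quad
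\|\Psi(w)-x_0-Rw\|\le R-h_0+\ep.
\]

Choose $z\notin\cC$ with $\|z-x_0\|=h_0$. Let $z_\ep$ be the point of the segment $[x_0,z]$ at distance $\ep$ from $z$. Then
\[
\|Rw+z_\ep-\Psi(w)\|\le(h_0-\ep)+(R-h_0+\ep)=R.
\]
Hence $w\mapsto w+(z_\ep-\Psi(w))/R$ maps $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(w)=z_\ep$. It follows that $\dist(z,\mathcal E)\le2\ep$. As $\ep$ is arbitrary and $\mathcal E$ is compact, $z\in\mathcal E\subset\cC$, a contradiction.

For the statement on $\cB$, choose $x_0$ with $h(x_0)=c$. Such a point exists by continuity of $h$.

2. From each point of $\cS$, system \eqref{ec:red} has a solution, and it remains on $\cS$. Its position is the solution of $\dot y=v(y)$ from that point. Thus $\|\ddot y\|\le\kappa$ almost everywhere. \IEEEQEDclosed

Theorems \ref{th:static} and \ref{th:lower} together yield the following.

\begin{cor}\label{cor:opt}
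Let Assumptions \ref{as:delta}--\ref{as:v} hold. Let $\kappa^\star$ be the infimum of the net gains of the regular controllers that make $\cS$ a safe sliding manifold with a reaching set containing $\cB$. Then
\[
\max\{a,A\}\le\kappa^\star\le\max\{a,A_*\}\le\sqrt2\max\{a,A\}.
\]
If $a\ge A_*$, such a controller exists if and only if $\kappa>a$, and it can be taken static.
\end{cor}

Since $A\le L\bar v$ and $\alpha\le L$, the condition $a\ge A_*$ holds whenever $s^2/c\ge\sqrt5\,L\bar v$. So, for each field, the threshold is exact for all initial sets with sufficiently high speed or small clearance.

The lower bound does not depend on the size of the obstacles. For $\cC=\R^2\setminus\{0\}$ and no perturbations, each individual initial state can avoid the origin with an arbitrarily small acceleration. A regular controller that serves all of $\cB$ nevertheless needs the same net gain as in front of a wall. Hybrid controllers that commit to one side of the obstacle \cite{Sanfelice} are outside Definition \ref{def:reg}, and Theorem \ref{th:lower} makes no claim about them.

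\subsection{Time-varying manifold}\label{sec:clock}

The gap between $A$ and $A_*$ disappears if states that start on $\cS$ may leave it temporarily. For $\kappa>A$, choose $\ep>0$ with $\ep\bar v<\kappa-A$ and let
\begin{equation}\label{ec:clock}
\zeta=\dot x-\lambda(t)v(x),\qquad \lambda(t)=\sat\big(\ep(t-s/\kappa)\big).
\end{equation}

\begin{theo}\label{th:clock}
Let Assumptions \ref{as:delta}--\ref{as:v} hold and let $\kappa>A$. The following are equivalent:
\begin{enumerate}
\item $\kappa>a$;
\item some regular controller with net gain $\kappa$ is safe on $\cB$;
\item the control \eqref{ec:u}, \eqref{ec:clock} is safe on $\cB$, and all solutions from $\cB$ lie on $\cS$ for $t\ge s/\kappa+1/\ep$.
\end{enumerate}
\end{theo}

\textit{Proof.}
The control \eqref{ec:u}, \eqref{ec:clock} is regular, so 3) implies 2). By Theorem \ref{th:lower}, 2) implies 1).

Assume 1). On $[0,s/\kappa]$ we have $\zeta=\dot x$, and \eqref{ec:net} gives $\|\dot x(t)\|\le s-\kappa t$. The distance travelled is at most $s^2/(2\kappa)<c$. Thus $x$ stays in $\cC$ and $\zeta(s/\kappa)=0$. Afterwards, \eqref{ec:net} and Lemma \ref{lem:rates} give
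\[
\tfrac{d}{dt}\|\zeta\|\le-\kappa+\ep\bar v+A+L\|\zeta\|\le L\|\zeta\|
\]
at almost every time with $\zeta\ne0$. By Gronwall's inequality, $\zeta$ remains zero. Hence $x(t)=\varphi_{\tau(t)}(x(s/\kappa))$ with $\tau(t)=\int_0^t\lambda$. This curve exists for all time and stays in $\cC$, and the state is on $\cS$ once $\lambda=1$. \IEEEQEDclosed

\subsection{Chains of integrators}\label{sec:chain}

Replace $\ddot x$ in \eqref{ec:sys} by $x^{(r)}$, $r\ge3$, and let $\bx=(x,\dots,x^{(r-1)})$. Regular controllers and safety are defined as before, and \eqref{ec:net} holds with $x^{(r)}$ in place of $\ddot x$. For $s_1,\dots,s_{r-1}\ge0$, not all zero, let
\begin{gather*}
\cB_r=\{\bx:h(x)\ge c,\ \|x^{(i)}\|\le s_i,\ 1\le i<r\},\\
P(t)=\sum_{i=1}^{r-1}\frac{s_it^i}{i!},\qquad
a_r(c)=\max_{t>0}\frac{r!\,(P(t)-c)}{t^r}.
\end{gather*}
The maximum is positive and attained. It is convex in $c>0$, hence continuous. For $r=2$ the formula returns $a$.

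\begin{assum}\label{as:smooth}
$v$ is of class $C^{r-1}$ on $\cC$. The derivatives of orders $1,\dots,r$ of the solutions of $\dot y=v(y)$ in $\cC$ are uniformly bounded, with $\|y^{(r)}\|\le A_r$.
\end{assum}

\begin{theo}\label{th:chain}
Let Assumptions \ref{as:delta}--\ref{as:smooth} hold and let $\kappa>A_r$.
\begin{enumerate}
\item If a regular controller with net gain $\kappa$ is safe on $\cB_r$, then $\kappa>a_r(c)$.
\item Suppose that $r=3$ or that $\R^n\setminus\cC$ is convex. If $\kappa>a_r(c)$, then some regular controller with net gain $\kappa$ is safe on $\cB_r$ and enforces $\dot x=v(x)$ after a finite time, common to all of $\cB_r$.
\item For every $r\ge4$, the second statement is false without the convexity hypothesis.
\end{enumerate}
\end{theo}

\textit{Proof.}
1. Suppose that $\kappa\le a_r(c)$. Let $t_*$ attain the maximum and put $R=P(t_*)$. Start the reduced system $x^{(r)}=\kappa\bar u$ at a point with $h(x_0)=c$ and with $x^{(i)}(0)=s_iw$, $w\in\mathbb B$. Taylor's formula gives
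\[
\|x(t_*)-x_0-Rw\|\le\kappa t_*^r/r!\le R-c.
\]
This is \eqref{ec:taylor}, and the rest of the proof of Theorem \ref{th:lower} applies unchanged.

2. Choose $c'\in(0,c)$ with $a':=a_r(c')<\kappa$. Then
\begin{equation}\label{ec:cprime}
\max_{t\ge0}\big(P(t)-a't^r/r!\big)=c'.
\end{equation}
For $\bx_0\in\cB_r$ we first construct a curve $X:\R_{\ge0}\to\R^n$ such that
\begin{equation}\label{ec:X}
\begin{gathered}
X(0)=0,\qquad X^{(i)}(0)=x_0^{(i)}\quad(1\le i<r),\\
\|X^{(r)}\|\le a',\qquad [x_0,x_0+X(t)]\subset\cC.
\end{gathered}
\end{equation}
In both cases below, the formula makes $X,\dots,X^{(r-1)}$ continuous in $(t,\bx_0)$ for all $\bx_0$ with $x_0\in\cC$.

\emph{Convex unsafe set.} Let $\hat n$ be the unit vector pointing to $x_0$ from its projection onto the unsafe set. Take
\[
X(t)=\sum_{i=1}^{r-1}x_0^{(i)}\frac{t^i}{i!}+a'\frac{t^r}{r!}\,\hat n.
\]
By \eqref{ec:cprime}, $\hat n^TX\ge-c'$. Every unsafe point $z$ satisfies $\hat n^T(z-x_0)\le-c$, so \eqref{ec:X} holds.

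\emph{Case $r=3$.} We use the cubic Euler spline, known from Landau's inequalities \cite{Schoenberg}. Put
\[
m=s_1+\frac{s_2^2}{2a'},\qquad t_0=\frac{s_2}{a'},\qquad t_1=\sqrt{\frac{2m}{a'}}\ge t_0.
\]
Let $E(t)=mt-a't^3/6$ on $[-t_1,t_1]$, and extend it to $\R$ by successive even reflections at the endpoints. Since $\dot E(\pm t_1)=0$, the extension is $C^2$. It satisfies $|E|\le E(t_1)$, and $|E^{(3)}|=a'$ almost everywhere. The functions
\[
X_\pm(t)=E(t\mp t_0)\pm E(t_0)
\]
satisfy $X_\pm(0)=0$, $\dot X_\pm(0)=s_1$ and $\ddot X_\pm(0)=\pm s_2$.

On $[0,t_0+t_1]$, $X_+$ equals $P(t)-a't^3/6$, and this cubic attains its maximum over $t\ge0$ at $t_0+t_1$. By \eqref{ec:cprime}, $E(t_1)+E(t_0)=c'$. Hence $|X_\pm|\le c'$.

Let $w_i=x_0^{(i)}/s_i$, with $w_i=0$ if $s_i=0$, and take
\[
X=\frac{X_++X_-}{2}\,w_1+\frac{X_+-X_-}{2}\,w_2.
\]
For real numbers, $|z_1+z_2|+|z_1-z_2|=2\max\{|z_1|,|z_2|\}$. Since $\|w_i\|\le1$, it follows that $\|X\|\le c'$ and $\|X^{(3)}\|\le a'$. This proves \eqref{ec:X}.

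\emph{The controller.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\ep\in(0,1]$ put $T_1=e^{1/\ep}$ and
\begin{align*}
Y(t)&=\big(1-\chi(\ep\ln(1+t))\big)X(t),\\
\lambda(t)&=\chi(\ep(t-T_1)).
\end{align*}
The curve $Y$ has the same initial data as $X$ and vanishes for $t\ge T_1$. By \eqref{ec:X}, $x_0+Y(t)\in\cC$.

For $1\le j\le r$, the $j$th derivative of the cutoff factor is $O(\ep(1+t)^{-j})$, while $\|X^{(r-j)}\|=O((1+t)^j)$. Leibniz's rule gives $\|Y^{(r)}\|\le a'+O(\ep)$, uniformly in $t$ and on $\cB_r$. Next let $Z(t)=\varphi_{\tau(t)}(x_0)$, with $\tau(t)=\int_0^t\lambda$. Every term of $Z^{(r)}$ other than $\lambda^ry^{(r)}$ contains a derivative of $\lambda$. Assumption \ref{as:smooth} thus gives $\|Z^{(r)}\|\le A_r+O(\ep)$, again uniformly. Fix $\ep$ so that both bounds are smaller than $\kappa$.

As in integral sliding mode control \cite{UtkinShi}, we use a variable that vanishes initially. Apply \eqref{ec:u} with
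\[
\tilde\sigma=\dot x-\dot Y-\lambda v(x),\qquad\zeta=\tilde\sigma^{(r-2)}.
\]
Here $\zeta$ is a continuous function of $(t,\bx,\bx_0)$, so the controller is regular with $\xi\equiv\bx_0$. We have $\dot\zeta=x^{(r)}-f$, where
\[
f=Y^{(r)}+\tfrac{d^{r-1}}{dt^{r-1}}\big(\lambda v(x)\big).
\]
By \eqref{ec:net}, $\|\zeta\|$ does not increase while $\|f\|\le\kappa$. All of $\tilde\sigma,\dots,\tilde\sigma^{(r-2)}$ vanish at $t=0$. Hence $\tilde\sigma=0$ and $x=x_0+Y$ on $[0,T_1]$.

For $t\ge T_1$, $f$ is a continuous function of $(t,\bx)$. Suppose that $\tilde\sigma=0$ on $[0,t_2]$ for some $t_2\ge T_1$. Then $x=Z$ on $[T_1,t_2]$ and $f(t_2)=Z^{(r)}(t_2)$. So $\|f\|<\kappa$ for some time after $t_2$, and $\tilde\sigma$ stays zero there. By continuation, $x=Z$ for all $t\ge T_1$. The solution is safe, and $\dot x=v(x)$ for $t\ge T_1+1/\ep$.

3. Let $\cC$ be the open ball of radius $c=r-1$ about the origin. Take $v=0$, $s_1=r$ and $s_i=0$ for $i\ge2$. Bernoulli's inequality gives $a_r(c)=r!$.

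Suppose that a safe regular controller exists for every $\kappa>r!$. Start the reduced system at the origin with speed $r$, and let $z$ be the component of $x$ along the initial velocity. Let $\kappa\downarrow r!$. By the Arzel\`a--Ascoli theorem we obtain a function $z$ on $[0,2]$ with the same initial data, $|z^{(r)}|\le r!$ and $|z|\le r-1$. Taylor's formula gives $z(1)\ge r-1$, with equality only if $z^{(r)}=-r!$ almost everywhere on $[0,1]$. Equality must hold, and then
\[
z(2)\le2r-2^r+2<-(r-1),
\]
because $2^r>3r+1$ for $r\ge4$. This is a contradiction. \IEEEQEDclosed

\section{Examples}\label{sec:ex}

The examples are treated analytically, with $n=2$ and $G=I$.

\paragraph{Circular obstacle}
We use the data of \cite{GC}: an obstacle of radius $1$ centered at $x_{\rm un}=(2,3)$, the goal $x_{\rm g}=(3,5)$, and $\mu=-1/2$. The disturbance there is bounded by $d=5\sqrt2$. With $\varrho=\|x-x_{\rm un}\|$, let
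\[
\cC=\{x:\varrho>1,\ \|x-x_{\rm g}\|<8\}.
\]
The outer disk contains the workspace of \cite{GC}. Put $\hat n=(x-x_{\rm un})/\varrho$ and $\gamma(\varrho)=(\varrho^2-1)/(2\varrho)$. On $\cC$, the unsmoothed quadratic program defines $v$ as the projection of $x_{\rm g}-x$ onto the half-plane $\hat n^Tv\ge-\gamma(\varrho)$.

This half-plane contains $0$. Hence $\|v\|\le8$, and the distance to the goal does not increase along $v$. Since $\gamma(\varrho)\le\varrho-1$, \eqref{ec:alpha} holds with $\alpha=1$.

Where the constraint is inactive, $\ddot y=-v$. Where it is active, $v=g-(g^T\hat n)\hat n-\gamma\hat n$, with $g=x_{\rm g}-x_{\rm un}$ and $\|g\|=\sqrt5$. Differentiation then gives
\[
\|\ddot y\|\le\frac5\varrho+\frac\varrho4+\frac{\sqrt5}{2}<7,\qquad1<\varrho<11.
\]
Thus $A\le8$ and $A_*\le\sqrt{80}<9$.

For $c=1/2$ and $s=3$ we have $a=9$. By Corollary \ref{cor:opt}, a regular controller with $\|u\|\le k$ can make $\cS$ a safe sliding manifold, reached from $\cB$, exactly when
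\[
k>2(9+5\sqrt2)\approx32.1.
\]
For comparison, take the state of $\cB$ with $\varrho=3/2$, $\hat n\perp g$ and $\dot x_0=-3v/\|v\|$. There $\|\sigma_0\|>5.27$, and any CBF for the obstacle has $\eta/h_0\ge2$. With the same $d$ and $\mu$, formula \eqref{ec:old} asks for $k>74$, even without the term $\|\dot v\|$.

\paragraph{Shear field}
Let $\cC=\{x_2>0\}$ and $v=(\sin(Nx_2),0)$. Then $A=0$ and we may take $\alpha=0$, so $\kappa^\star=a$ for every $N>0$. The term $\|\dot v\|$ in \eqref{ec:old} takes the value $Ns$ on $\cB$. The ratio of \eqref{ec:old} to the optimal net gain is therefore unbounded.

\paragraph{The lower bound in Corollary \ref{cor:opt} is not always exact}
Let $s=1$ and $c=1/2$, so that $a=1$. For small $\ep>0$, let $\varrho_\pm$ be the distances to the points $(0,\pm(1+2\ep))$. Let $\cC$ be the union of the disk $\mathcal U=\{\|x\|<1/2+2\ep\}$ and the two disjoint annuli $\mathcal A_\pm=\{|\varrho_\pm-1|<\ep\}$.

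On $\mathcal A_\pm$, let $v$ be tangent to the concentric circles, with speed $1-|\varrho_\pm-1|/\ep$ and $v(0,\pm2\ep)=e_1:=(1,0)$. Let $v=0$ elsewhere. Assumption \ref{as:v} holds and $A=1$. We claim that $\kappa^\star\ge1.05$.

Suppose that a controller as in Corollary \ref{cor:opt} has $\kappa\le1.05$. The states $x_0=(0,\tau)$, $\dot x_0=e_1$, $|\tau|\le2\ep$, belong to $\cB$. By Lemma \ref{lem:incl}, the positions that \eqref{ec:red} reaches from them at $t=1$ form a connected set $\mathcal E\subset\cC$. The two extreme initial states lie on $\cS$, so $\mathcal E$ meets both annuli. By Taylor's formula, $\mathcal E$ lies in the closed disk $\mathcal Z$ with center $e_1$ and radius $0.525+2\ep$.

As $\ep\to0$, the set $\overline{\mathcal A}_+\cap\overline{\mathcal U}$ shrinks to an arc whose closest point to $e_1$ is $(\sqrt{15}/8,1/8)$. The distance is $\frac12\sqrt{5-\sqrt{15}}>0.53$. For small $\ep$, the compact sets $\mathcal Z\cap\overline{\mathcal A}_+$ and $\mathcal Z\cap(\overline{\mathcal U}\cup\overline{\mathcal A}_-)$ are therefore disjoint. They cover $\mathcal E$ and both meet it, which contradicts connectedness.

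In this example Theorem \ref{th:clock} applies for every $\kappa>1$. Keeping $\cS$ invariant from the initial time thus has a strictly positive cost.

\section{Conclusion}\label{sec:con}

For double integrators with known perturbation bounds and a bounded Lipschitz safe field, we determined the net gain that regular controllers need for safe reaching. Provided $\kappa>A$, the condition is $\kappa>s^2/(2c)$ for every open safe set. A static unit-vector control attains this threshold, with $\cS$ a safe sliding manifold, when $a\ge A_*$. It loses at most a factor $\sqrt2$ otherwise.

Two values remain undetermined in general: $\kappa^\star$ when $a<A_*$, and the threshold for chains of order at least four with a nonconvex unsafe set. We have not addressed chattering or unknown perturbation bounds, which motivate the adaptive gain of \cite{GC}.

\end{document}
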